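# BACKPROPAGATION DIVERGES FOR BREGMAN SCORE MATCHING WITH WIDE MIXED RELU–REQU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for Bregman score matching with mixed ReLU–ReQU networks concern an exact empirical minimizer, while the networks are fitted by backpropagation. We ask what backpropagation learns, and whether the differentiable terminal block protects it from the kinks of the ReLU backbone. In the infinite-width tangent-kernel limit, it does not. Even with a fresh observation at every step, the time-averaged population score error tends to infinity. This holds in every dimension, for all backbone and terminal depths, and for the quadratic, Mahalanobis, and hypentropy generators. It holds for every positive $C^1$ density with finite Fisher information and an exponential moment, including the standard Gaussian. We also give a correction that leaves the network unchanged and smooths its backward gates by a fixed amount. For bounded $m$-smooth scores and quadratic generators, one pass of the corrected rule has error $\widetilde O(n^{-\min\{1/2,\,2m/(2m+d+3)\}})$ in the same limit.

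## 1 INTRODUCTION

Score matching estimates the gradient of a log-density by using integration by parts to remove the unknown target from the loss (Hyvärinen, 2005). Gutmann & Hirayama (2011) extended it to Bregman divergences. Anonymous (2026) analyzed that extension over the mixed networks of Yang et al. (2025), in which a ReLU backbone feeds a terminal ReQU block. Their rate $\widetilde O(n^{-2m/(d+4m)})$ holds for a constrained empirical minimizer. Their experiments use automatic differentiation, and they leave the training algorithm unanalyzed.

For this architecture, the gap between the two is more than an optimization error. The loss contains the input Jacobian, which jumps when a ReLU kink crosses an observation. Automatic differentiation does not see these jumps, so its expected output need not be the gradient of the population loss. The terminal block does have curvature that automatic differentiation sees, and the mixed network outperforms the pure ReLU network in the reported experiments. This suggests our question: *does the ReQU block make backpropagation consistent?*

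The missing term itself is known. Lee et al. (2018) treated it for reparameterization gradients. Etmann (2019) described the discontinuous loss surfaces of double backpropagation and argued that batching alleviates them. Rowan (2025) attributed numerical failures of the ReLU Deep Ritz method to the omitted delta functions, and Esteve-Yagüe et al. (2026) computed the moving-interface term for least-squares residuals. Statistical analyses of implicit score matching concern empirical minimizers (Shen et al., 2023; Yakovlev et al., 2025; Bonis et al., 2026). The tangent-kernel analysis of Strasman et al. (2026) concerns denoising, whose loss has no Jacobian. To our knowledge, none of these works determines the long-run effect of the missing term on a mixed network.

We show that in the tangent-kernel regime (Jacot et al., 2018) the effect is an unbounded error, with no exceptional density. Bounded error would produce a rapidly decaying solution of an integral equation involving two deep arc-cosine kernels. We reduce this equation to one dimension and continue the kernels to negative angles. Their corner at zero and their first branch point give two incompatible Volterra equations.

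We then restore consistency with surrogate gates, an idea from the training of discrete and spiking networks (Bengio et al., 2013). Eilers et al. (2024) developed a tangent kernel for surrogate-gradient learning. Here the surrogate serves to make integration by parts valid, so the amount of smoothing need not tend to zero.

Section 2 defines the networks and training rules, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 PROBLEM SETUP

### 2.1 Notation

Let $X,X_0,X_1,\dots$ be independent with density $p$ on $\mathbb R^d$, and let $s^*=\nabla\log p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^2(p)$ norm. Put
$$\tilde x=(x,1),\qquad \langle x\rangle=|\tilde x|,\qquad \hat x=\tilde x/\langle x\rangle\in\mathbb S^d .$$
The standard normal distribution function is $\Phi$. The relation $\lesssim$ hides constants, and $\widetilde O$ also hides powers of $\log n$.

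### 2.2 Score and Bregman loss

Let $\phi$ be a convex generator with conjugate $\phi^*$. We use the dual parameterization of Anonymous (2026, Appendix G.3). A network $v_\theta$ defines the score estimate and loss
$$f_\theta=\nabla\phi^*(v_\theta),\qquad \ell_\phi(\theta;x)=\phi^*(v_\theta(x))+\operatorname{div}v_\theta(x).\tag{1}$$
For $\phi(u)=|u|^2/2$, this is classical score matching with $f_\theta=v_\theta$.

### 2.3 Network class and training rules

**Definition 1 (Randomly initialized mixed network).** Fix $L_1\ge1$ and $L_2\ge0$ with $L=L_1+L_2\ge2$. Let $\sigma_l(z)=\sqrt2\,z_+$ for $l\le L_1$ and $\sigma_l(z)=\sqrt{2/3}\,z_+^2$ for $l>L_1$. The network of width $W$ is
$$z^1=A^1\tilde x,\qquad h^l=\sigma_l(z^l),\qquad z^{l+1}=W^{-1/2}(A^{l+1}h^l+b^{l+1}),\qquad N_\theta=z^{L+1}\in\mathbb R^d .$$
At the initial parameter $\theta_0$, the matrix entries are independent standard normals and $b^l=0$. All parameters are trained. We take either $v_\theta=N_\theta$ or the centered network $v_\theta=N_\theta-N_{\theta_0}$ (Chizat et al., 2019).

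Given gates $\chi^l(x)\in\mathbb R^W$, the backward pass for output $i$ starts from the $i$th row $e^L$ of $A^{L+1}$ and computes
$$\delta^l=\chi^l\odot e^l,\qquad e^{l-1}=W^{-1/2}(A^l)^\top\delta^l .$$
It returns the parameter direction $\Gamma_i(x)$ with blocks
$$W^{-1/2}\delta^1\tilde x^\top,\qquad W^{-1}\delta^l(h^{l-1},1)^\top\quad(2\le l\le L),\qquad W^{-1/2}\mathbf e_i(h^L,1)^\top,\tag{2}$$
where $\mathbf e_i$ is the $i$th coordinate vector.

**Definition 2 (Training rules).** For deterministic step sizes $\eta_k>0$, set
$$\theta_{k+1}=\theta_k-\eta_kG(\theta_k;X_k),\qquad G(\theta;x)=\sum_{i=1}^d\big[f_{\theta,i}(x)\Gamma_i(x)+\partial_{x_i}\Gamma_i(x)\big].\tag{3}$$
Derivatives follow the chain rule with $(z_+)'=\mathbf 1\{z>0\}$ and with indicators treated as constants.

- *Backpropagation* uses $\chi^l=\sigma_l'(z^l)$. Then $G$ is exactly what automatic differentiation returns for (1).
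- The *smooth-gate rule* uses $\chi^l=\sqrt2\,\Phi(z^l/\langle x\rangle)$ for $l\le L_1$ and keeps the other gates.

## 3 MAIN THEORETICAL RESULTS

**Assumption 1 (Density).** The density $p$ is positive and $C^1$, $\|s^*\|_p<\infty$, and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$.

**Assumption 2 (Generator).** The function $\phi$ is $C^2$, $0\prec\nabla^2\phi\preceq\Lambda I_d$, and $\nabla\phi$ maps $\mathbb R^d$ onto $\mathbb R^d$.

*Remark 1.* These conditions cover the bounded-score class and the Gaussian mixtures for which Anonymous (2026) obtains rates. They also cover all three generators used there.

To describe the wide limit, recall the arc-cosine kernels (Cho & Saul, 2009)
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1=t\kappa_0+\frac{\sqrt{1-t^2}}{\pi},\qquad \kappa_2=\frac{1+2t^2}{3}\kappa_0+\frac{t\sqrt{1-t^2}}{\pi}.$$
They have nonnegative Taylor coefficients, and $\kappa_1'=\kappa_0$, $\kappa_2'=\frac43\kappa_1$. Let $q_l\in\{1,2\}$ be the degree of $\sigma_l$, and let $Q=2^{L_2}$. Starting from $\rho_0=\vartheta_0=t$ and $\alpha_0'=1$, define
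$$\begin{gathered}\rho_l=\kappa_{q_l}(\rho_{l-1}),\qquad \gamma_l=\kappa_{q_l}'(\rho_{l-1}),\qquad \vartheta_l=\rho_l+\gamma_l\vartheta_{l-1},\\ \alpha_l'=\rho_l'+\gamma_l\alpha_{l-1}'+\mathbf 1\{l>L_1\}\,\gamma_l'\vartheta_{l-1}.\end{gathered}\tag{4}$$
Put $\vartheta=\vartheta_L$, and let $\alpha$ be a primitive of $\alpha_L'$. Thus $\alpha'$ is the derivative of $\vartheta$ with the backbone gates held fixed. With $t=\hat x\cdot\hat y$, set
$$\Theta(x,y)=\langle x\rangle^Q\langle y\rangle^Q\vartheta(t),\qquad D(x,y)=\langle x\rangle^Q\big[\vartheta(t)\nabla\langle y\rangle^Q+\langle y\rangle^Q\nabla_y\alpha(t)\big].\tag{5}$$

**Proposition 1 (Wide limit).** *Under Assumption 2 and backpropagation, $v_{\theta_k}(x)$ converges in law to $v_k(x)$ as $W\to\infty$, for each $k$ and $x$. Here*
$$v_{k+1}=v_k-\eta_k\big[\Theta(\cdot,X_k)f_k(X_k)+D(\cdot,X_k)\big],\qquad f_k=\nabla\phi^*(v_k).\tag{6}$$
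*The field $v_0$ is Gaussian, has mean zero, and is independent of the data. It vanishes for the centered network.*

*The same holds for the smooth-gate rule, with $\gamma_l$ replaced by $\kappa_0(\rho_{l-1}/\sqrt2)$ for $l\le L_1$ and with $D=\nabla_y\Theta$.*

We study the step-weighted error
$$\mathcal R_n=\frac1{S_n}\sum_{k<n}\eta_k\,\mathbb E\|f_k-s^*\|_p^2,\qquad S_n=\sum_{k<n}\eta_k .$$
We write $\mathcal R_n^W$ for the same quantity with the finite network $f_{\theta_k}$ in place of $f_k$.

### 3.1 Divergence under backpropagation

**Theorem 1 (Unbounded score error).** *Suppose Assumptions 1–2 hold, the step sizes are bounded, and $S_n\to\infty$. For every $d\ge1$ and every architecture in Definition 1, backpropagation satisfies*
$$\lim_{n\to\infty}\mathcal R_n=\infty,\qquad \lim_{n\to\infty}\,\liminf_{W\to\infty}\mathcal R_n^W=\infty .$$

**Corollary 1 (Last iterate).** *If in addition $\phi(u)=|u|^2/2$ and $\eta_k\le1/\mathbb E\Theta(X,X)$, then*
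$$\lim_{k\to\infty}\|\mathbb Ef_k-s^*\|_p=\infty,\qquad \lim_{k\to\infty}\,\liminf_{W\to\infty}\mathbb E\|f_{\theta_k}-s^*\|_p^2=\infty .$$

*Remark 2.* No observation is reused, the steps may be arbitrarily small, and Corollary 1 concerns the mean field. The divergence is therefore not caused by overfitting, large steps, or sampling noise. By comparison, the zero estimator has the finite error $\|s^*\|_p^2$.

### 3.2 Convergence with smooth backward gates

Under the smooth-gate rule, each $\Gamma_i$ is locally Lipschitz in $x$. For strongly convex $\phi$, integration by parts gives, at every width and every parameter,
$$\mathbb EG(\theta;X)=\sum_i\mathbb E\big[(f_{\theta,i}-s_i^*)(X)\,\Gamma_i(X)\big].$$
Every parameter that represents the true score is therefore a zero of the mean update.

**Assumption 3 (Curvature and smoothness).** For some $\lambda>0$ and integer $m\ge1$, we have $\nabla^2\phi\succeq\lambda I_d$ and $v^*:=\nabla\phi(s^*)\in W^{m,\infty}(\mathbb R^d;\mathbb R^d)$.

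**Theorem 2 (Rate for the corrected rule).** *Under Assumptions 1–3, train the centered network for $n$ steps by the smooth-gate rule, with*
$$\eta_k=n^{-\zeta},\qquad \zeta=\min\Big\{\frac12,\ \frac{2m}{2m+d+3}\Big\}.$$
*There is a constant $C$, independent of $n$, such that $\mathcal R_n\le Cn^{-\zeta}(\log n)^C$ for all large $n$.*

*Remark 3.* For quadratic and Mahalanobis generators and $m\ge2$, Assumption 3 is the score condition of Anonymous (2026). The exponent $\zeta$ then exceeds their exponent $2m/(d+4m)$ in every dimension. The bound also holds for $\limsup_W\mathcal R_n^W$ if the reported estimates are clipped to a cube containing the range of $s^*$. This follows from Proposition 1 and bounded convergence.

## 4 CONCLUSION AND LIMITATIONS

A terminal ReQU block does not make backpropagation consistent in the tangent-kernel regime. The error diverges for every density in Assumption 1, while a fixed smoothing of the backward gates gives a polynomial rate for smooth scores.

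Width tends to infinity before training time, and we give neither a width threshold nor a speed of divergence. Theorem 1 does not say how the error is divided between the bulk and the tails of $p$. We do not treat adaptive optimizers, feature-learning scalings, or enforced output and Jacobian envelopes. The results therefore contradict neither the theorems of Anonymous (2026) nor their early-stopped experiments. We do not claim that the rate in Theorem 2 is minimax.

## REPRODUCIBILITY STATEMENT

There are no experiments. The only numerical input to the proofs is Table 1, which evaluates five steps of an explicit scalar recursion.

## REFERENCES

Anonymous. Non-asymptotic bounds for Bregman score matching with mixed ReLU-ReQU networks. Submitted to ICLR 2027, 2026.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19), 2017.

Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

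T. Bonis, T. M. Pham Ngoc, and V. C. Tran. Optimal score function estimation via derivatives constraints. arXiv:2606.19084, 2026.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

DLMF. *NIST Digital Library of Mathematical Functions*.

L. Eilers, R.-M. Memmesheimer, and S. Goedeke. A generalized neural tangent kernel for surrogate gradient learning. arXiv:2405.15539, 2024.

C. Esteve-Yagüe, R. Tsai, and S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.

C. Etmann. A closer look at double backpropagation. arXiv:1906.06637, 2019.

M. Gutmann and J. Hirayama. Bregman divergence as general framework to estimate unnormalized statistical models. *UAI*, 2011.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6:695–709, 2005.

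A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. *NeurIPS*, 2018.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.

C. Rowan. On the failure of ReLU activation for physics-informed machine learning. arXiv:2512.11184, 2025.

G. Shen, Y. Jiao, Y. Lin, and J. Huang. Differentiable neural networks with RePU activation: With applications to score estimation and isotonic regression. arXiv:2305.00608, 2023.

S. Strasman, S. Surendran, and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.

E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.*, 25:283–302, 1926.

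K. Yakovlev, A. Markovich, and N. Puchkin. Implicit score matching meets denoising score matching: Improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2025.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

Y. Yang, Y. Wu, H. Yang, and Y. Xiang. Nearly optimal approximation rates for deep super ReLU networks on Sobolev spaces. arXiv:2310.10766v5, 2025.

## A PROOF NOTATION AND APPENDIX ORGANIZATION

Constants $c,C$ may change between occurrences. By Assumption 1 and Cauchy–Schwarz, $|f|p$ has an exponential moment whenever $f\in L^2(p)$. In particular, so does $|\nabla p|$. A cutoff argument then gives
$$\mathbb E\operatorname{div}h(X)=-\mathbb E[s^*(X)\cdot h(X)]\tag{A.1}$$
for locally Lipschitz $h$ whose values and derivatives grow at most polynomially.

Appendix B derives the wide limit. Appendix C locates the first branch point of the kernels. Appendix D proves Theorem 1 and Corollary 1, and Appendix E proves Theorem 2.

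## B THE WIDE LIMIT

**Quoted limit theorem.** We use the master theorem for backpropagation-like programs of Yang (2020). Consider finitely many vectors in $\mathbb R^W$, generated from the columns of $A^1$ and the rows of $A^{L+1}$ by:

- polynomially bounded coordinatewise maps, which may be discontinuous;
- multiplication by $W^{-1/2}A^l$ or its transpose, for $2\le l\le L$.

Suppose that vectors multiplied by $A^l$ do not depend on $A^{L+1}$, and that vectors multiplied by $(A^l)^\top$ are linear in $A^{L+1}$. Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to expectations under the following law.

Coordinatewise maps act as themselves. The images of vectors $h,h'$ under one matrix are jointly centered Gaussian with covariance $\lim W^{-1}h\cdot h'$. Images under different matrices are independent of each other and of the initial vectors, with a matrix and its transpose counted as different.

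*Proof of Proposition 1.* We compute the inner products of the directions (2) at initialization and show that they persist during training. Condition on the data, so that only finitely many inputs occur.

**Step 1: Compute the initial kernels.** The vectors $z^l,h^l,\chi^l,e^l,\delta^l$ for both choices of gate, together with their input derivatives, satisfy the quoted conditions. Put $Q_l=q_1\cdots q_l$ and $Q_0=1$. Then
$$W^{-1}h^l(x)\cdot h^l(y)\to\Sigma_l:=(\langle x\rangle\langle y\rangle)^{Q_l}\rho_l(t),$$
$$W^{-1}\sigma_l'(z^l(x))\cdot\chi^l(y)\to C_l:=(\langle x\rangle\langle y\rangle)^{Q_l-Q_{l-1}}\gamma_l(t).$$
For a smoothed gate, $\gamma_l$ is replaced as stated, because $2\mathbb E[\mathbf 1\{Z>0\}\Phi(Z')]=\kappa_0(\rho/\sqrt2)$ for standard normals with correlation $\rho$.

By induction over layers, the limiting Gaussian field $Z^l(y)$ is mean-square differentiable, and its derivative is the limit of $\partial z^l(y)$. Indeed, $Z^l(y)$ has no atom at zero, so the chain rule holds in mean square for $\sigma_l(Z^l)$ and for any Lipschitz gate.

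Replacing $h^l(y)$ by $\partial_jh^l(y)$ therefore replaces $\Sigma_l$ by $\partial_{y_j}\Sigma_l$. Replacing $\chi^l(y)$ by $\partial_j\chi^l(y)$ gives $\partial_{y_j}C_l$ for a Lipschitz gate and zero for an indicator gate.

Let $\Gamma^{\rm bp}$ denote (2) with the backpropagation gates, and put $\Sigma_0=\tilde x\cdot\tilde y$. Independence of the forward and backward Gaussian variables gives
$$\Gamma_i^{\rm bp}(x)\cdot\Gamma_j(y)\to\mathbf 1\{i=j\}\sum_{l=0}^L\Sigma_l\prod_{l'>l}C_{l'}=\mathbf 1\{i=j\}\,\Theta(x,y).$$
The limit of $\Gamma_i^{\rm bp}(x)\cdot\partial_j\Gamma_j(y)$ is the $y_j$-derivative of this expression with the factors from indicator gates held fixed. That is $\mathbf 1\{i=j\}D_i(x,y)$. Conditioning on $h^L$ shows that the initial outputs converge jointly in law to a mean-zero Gaussian field.

**Step 2: Perturb the parameters.** Fix $R$. Write $O^*(W^a)$ for a quantity that is $O_P(W^{a+\epsilon})$ for every $\epsilon>0$, uniformly over $|\theta-\theta_0|\le R$.

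At initialization, all empirical moments converge, so all the vectors in Step 1 have maximum norm $O^*(1)$. Also $\|A^l\|_{\rm op}=O_P(\sqrt W)$. By induction, $z^l$, $h^l$, and all Lipschitz gates change by $O^*(1)$ in Euclidean norm.

Given the previous layer, the initial coordinates of $z^l$ are Gaussian, with a variance that has a positive limit. Only $O_P(W^{2/3})$ of them lie within $W^{-1/3}$ of zero. Hence $O^*(W^{2/3})$ signs change, and indicator vectors change by $O^*(W^{1/3})$.

Every remaining vector also changes by $O^*(W^{1/3})$. Multiplication by a normalized matrix preserves this bound. A coordinatewise product preserves it if one factor has maximum norm $O^*(1)$ at $\theta$. This is immediate except in $\partial\chi^l\odot e^l$. That term is present only when $\chi^l$ is Lipschitz. All later gates are then Lipschitz, so $e^l$ changes by $O^*(1)$ and is such a factor.

By (2), the directions $\Gamma_i^{\rm bp}$, $\Gamma_i$, and $\partial_j\Gamma_i$ have norm $O_P(1)$ and change by $O^*(W^{-1/6})$.

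**Step 3: Iterate.** Inductively, $|\theta_k-\theta_0|=O_P(1)$. Integrating $\Gamma_i^{\rm bp}(x)$ along the segment from $\theta_k$ to $\theta_{k+1}$ gives (6) up to an $o_P(1)$ error. Since $\nabla\phi^*$ is continuous, the continuous mapping theorem completes the proof. □

## C CONTINUATION OF THE KERNELS TO NEGATIVE ANGLES

Appendices C and D concern backpropagation. For $0\le\psi\le\pi$, put $g(\psi)=\vartheta(\cos\psi)$ and $a(\psi)=\alpha(\cos\psi)$.

**Lemma C.1 (A corner and a branch point).** *There is $\psi_*\in(0,\pi)$ with the following properties.*

1. *The functions $g,a$ extend holomorphically to a neighborhood of $(-\psi_*,\pi]$, with $g'(0)\ne0$ and $a'(0)=0$.*
2. *Near $-\psi_*$, the functions $g$ and $a'$ are convergent power series in $(\psi+\psi_*)^{1/2}$. The coefficient of $(\psi+\psi_*)^{1/2}$ in $a'$ is nonzero.*

*Proof.* We follow the angles between hidden representations until the first of them becomes singular, and then rule out cancellation.

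**Step 1: Continue through zero.** Each $K_q(\psi)=\kappa_q(\cos\psi)$ extends from $[0,\pi]$ to an entire function, with
$$K_0=1-\psi/\pi,\qquad K_1'=-K_0\sin\psi,\qquad K_2'=-\tfrac43K_1\sin\psi .\tag{C.1}$$
For $q=1,2$, we have $K_q=1-\kappa_q'(1)\psi^2/2+O(\psi^3)$, and $0\le K_q<1$ on $(0,\pi]$. Thus $\arccos K_q$ extends holomorphically across $[0,\pi]$, with slope $\sqrt{\kappa_q'(1)}$ at zero. So do its compositions $\psi_l=\arccos\rho_l(\cos\psi)$.

We have $\rho_l'=\gamma_1\cdots\gamma_l$, and $\gamma_l'=\frac43K_0(\psi_{l-1})\rho_{l-1}'$ for $l>L_1$. Hence $g$ and $\alpha'(\cos\psi)$ are polynomials in $\cos\psi$ and the $K_q(\psi_l)$ with $l<L$. Moreover $a'=-\sin\psi\,\alpha'(\cos\psi)$, so $a'(0)=0$. From (4) and (C.1),
$$g'(0)=-\frac{L_1(L_1+1)}{2\pi}\Big(\frac43\Big)^{L_2}\ne0 .$$

**Step 2: Find the first singularity.** While all angles lie in $(-\pi,0)$, the continuation is given by (4) with $t=\cos\psi$ and with $\kappa_q$ replaced by $\bar\kappa_q(t)=K_q(-\arccos t)$. Explicitly,
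$$\bar\kappa_0=1+\frac{\arccos t}\pi,\qquad \bar\kappa_1=t\bar\kappa_0-\frac{\sqrt{1-t^2}}\pi,\qquad \bar\kappa_2=\frac{1+2t^2}3\bar\kappa_0-\frac{t\sqrt{1-t^2}}\pi .$$
We keep the symbols of (4) for the continued functions.

The map $\bar\kappa_1:[-1,1]\to[-2,1]$ is an increasing bijection, and $\bar\kappa_1(t)<t$ for $t<1$. The map $\bar\kappa_2$ is positive and strictly convex, with values $2,\frac12,1$ at $-1,0,1$. There is thus a unique $\tau\in(-1,0)$ with $\bar\kappa_2(\tau)=1$. It satisfies $\bar\kappa_2'(\tau)<0$, and $\bar\kappa_2$ maps $(\tau,1)$ into $(0,1)$.

Decrease $t$ from $1$, and let $t_*=\cos\psi_*\in(-1,1)$ be the first point where $|\rho_l|=1$ for some $l<L$. There are two cases.

- If $L_2\le1$, then $\rho_{L-1}(t_*)=-1$. Only $\psi_{L-1}$ is singular, and it equals $-\pi$.
- If $L_2\ge2$, then $\rho_{L_1}(t_*)=\tau$. The singular angles are $\psi_{L_1+1},\dots,\psi_{L-1}$, and they all equal zero.

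In both cases the first $\rho_l$ to reach $\pm1$ is analytic at $t_*$ with nonzero derivative. Its angle is therefore a power series in $\varepsilon=(\psi+\psi_*)^{1/2}$ with nonzero linear term. By Step 1, each later singular angle is a holomorphic function of the preceding one, with slope $\xi_0=\sqrt{4/3}$.

It remains to show that $\alpha'$ has a nonzero term linear in $\varepsilon$. By (C.1), such terms arise only from factors $K_0(\psi_l)$ with $\psi_l$ singular.

**Step 3: Compute the coefficient.** If $L_2=0$, then $\alpha'=(L+1)K_0(\psi_{L-1})\rho_{L-1}'$, and the coefficient is nonzero.

If $L_2\ge1$, the relevant part of $\alpha'$ is
$$\sum_{l>L_1}\tfrac43K_0(\psi_{l-1})\,\rho_{l-1}'\,\vartheta_{l-1}\prod_{j>l}\gamma_j .\tag{C.2}$$
Set $r_0=-1$ if $L_2=1$, and $r_0=\tau$ if $L_2\ge2$. Define
$$r_j=\bar\kappa_1^{-1}(r_{j-1}),\qquad V_j=\sum_{i=0}^jr_i\prod_{k=1}^i\bar\kappa_0(r_k).\tag{C.3}$$
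Then $\vartheta_{L_1}(t_*)=V_{L_1}$. For $L_2=1$, the coefficient is a nonzero multiple of $V_{L_1}$.

For $L_2\ge2$, put $Y_j=4+\bar\kappa_2'(\tau)V_j$ and $J=L_2-1$. Recursion (4) gives $\vartheta_{L_1+1+i}(t_*)=\xi_0^{2i}Y_{L_1}-3$. At $t_*$, the product $\rho_{l-1}'\prod_{j>l}\gamma_j$ has the same nonzero value for all $l\ge L_1+2$. The coefficient is therefore a nonzero multiple of $\sum_{i<J}\xi_0^i(\xi_0^{2i}Y_{L_1}-3)$. It vanishes only if
$$Y_{L_1}=y_J:=\frac{3(1+\xi_0+\xi_0^2)}{1+\xi_0^J+\xi_0^{2J}} .$$
The sequence $y_J$ decreases from $3$ to $0$.

**Step 4: Exclude cancellation.** We have $\tau\approx-0.51922$ and $\bar\kappa_2'(\tau)\approx-1.52147$.

*Table 1: The recursion (C.3), to within one unit in the last digit.*

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r_j$, from $r_0=-1$ | −0.43413 | −0.07659 | 0.16401 | 0.33346 | 0.45709 |
| $V_j$, from $r_0=-1$ | −1.713 | −1.905 | −1.310 | 0.372 | 3.483 |
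| $r_j$, from $r_0=\tau$ | −0.13209 | 0.12583 | 0.30612 | 0.43688 | 0.53457 |
| $Y_j$, from $r_0=\tau$ | 5.100 | 4.669 | 3.200 | 0.357 | −4.237 |

The $r_j$ increase, so beyond the table $V_j$ increases and $Y_j$ decreases. For $r_0=-1$, no $V_j$ vanishes. For $r_0=\tau$, only $Y_4$ lies in $(0,3]$. It lies strictly between $y_{11}\approx0.3542$ and $y_{10}\approx0.4555$. The coefficient is thus nonzero for every architecture. □

## D PROOFS OF THEOREM 1 AND COROLLARY 1

### D.1 A uniqueness theorem for the two kernels

We use Titchmarsh's (1926) convolution theorem. If $k,V\in L^1(0,\epsilon)$, $k$ does not vanish almost everywhere on any initial interval, and $\int_0^zk(z-\omega)V(\omega)\,d\omega=0$ for almost all $z<\epsilon$, then $V=0$ almost everywhere on $(0,\epsilon)$.

**Proposition D.1 (Uniqueness at infinity).** *Let $u,w:\mathbb R^d\to\mathbb R^d$ satisfy $\int e^{c|y|}(|u|+|w|)\,dy<\infty$ for some $c>0$, and*
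$$\int\vartheta(\hat x\cdot\hat y)\,u(y)\,dy=\int\alpha(\hat x\cdot\hat y)\,w(y)\,dy\qquad\text{for all }x\in\mathbb R^d.\tag{D.1}$$
*Then the mean of $y\cdot w(y)$ over $\{|y|=R\}$ vanishes for almost all large $R$.*

*Proof.* Averaging and an Abel transform turn (D.1) into a convolution equation on an interval. Analytic continuation then yields two Volterra equations, from which we eliminate $u$. Put $\nu=(d+1)/2$.

**Step 1: Average over directions.** Let $\mu_u$ be the image of $\langle y\rangle^{-1}y\cdot u(y)\,dy$ under $\beta=\arctan|y|$, and define $\mu_w$ likewise. Let $\xi$ have density proportional to $(1-\xi^2)^{\nu-1}$ on $[-1,1]$, and set
$$(\mathsf T_\beta h)(\cos\beta')=\mathbb E\,h(\cos\beta\cos\beta'+\xi\sin\beta\sin\beta').$$
For $\mathbf n$ uniform on $\mathbb S^{d-1}$ and absolutely continuous $h$, integration by parts gives $\mathbb E[\mathbf n_1h(\mathbf n_1)]=d^{-1}\mathbb Eh'(\xi)$. This also holds for $d=1$.

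In (D.1), take $\hat x=(\mathbf n\sin\beta',\cos\beta')$, form the inner product with $\mathbf n$, and average. We find that
$$F:=\int\mathsf T_\beta\vartheta'\,d\mu_u(\beta)-\int\mathsf T_\beta\alpha'\,d\mu_w(\beta)\quad\text{vanishes on }(0,1).$$

Let $G_j$ be the Gegenbauer polynomials of index $\nu$ with $G_j(1)=1$, and write $\hat h(j)=\int_{-1}^1hG_j(1-t^2)^{d/2}dt$. The operator $\mathsf T_\beta$ is the spherical mean on $\mathbb S^{d+2}$, acting on zonal functions. Hence $F$ is integrable against $(1-t^2)^{d/2}$, and the Funk–Hecke formula gives
$$\hat F(j)=\widehat{\vartheta'}(j)\int G_j(\cos\beta)\,d\mu_u-\widehat{\alpha'}(j)\int G_j(\cos\beta)\,d\mu_w .\tag{D.2}$$

**Step 2: Pass to an ordinary convolution.** The Dirichlet–Mehler formula (DLMF, 18.10.1) states that, for $0<\beta<\pi$,
$$G_j(\cos\beta)=\int e^{\pm i(j+\nu)\omega}M_\beta(\omega)\,d\omega,\qquad M_\beta(\omega)=c_d\frac{(\cos\omega-\cos\beta)^{\nu-1}}{\sin^d\beta}\mathbf 1\{|\omega|<\beta\}.\tag{D.3}$$
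The mass of $M_\beta$ is bounded for $\beta\le\pi/2$. Thus $U=\int M_\beta\,d\mu_u$ and $V=\int M_\beta\,d\mu_w$ are integrable and supported in $[-\pi/2,\pi/2]$. By the exponential moment, their absolute mass within $\epsilon$ of either endpoint is at most $Ce^{-c/\epsilon}$.

For $h$ integrable against $(1+t)^{d/2}$, define
$$\mathsf Sh(\psi)=\int_{\cos\psi}^1h(t)(t-\cos\psi)^{\nu-1}dt\quad(0\le\psi<2\pi),\qquad \mathsf Sh(\psi+2\pi)=(-1)^{d+1}\mathsf Sh(\psi).$$
This applies to $\vartheta'$, $\alpha'$, and $F$. The Fourier frequencies of $\mathsf Sh$ lie in $\nu+\mathbb Z$. By Fubini's theorem and (D.3) with $\cos\beta=-t$,
$$\int_0^{2\pi}\mathsf Sh(\psi)\,e^{\pm i(j+\nu)(\psi-\pi)}d\psi=(-1)^jc_d^{-1}\hat h(j),\qquad j\ge0 .$$
Together with (D.2), this shows that $\mathsf S\vartheta'*U-\mathsf S\alpha'*V-\mathsf SF$ has only frequencies of modulus less than $\nu$. It is therefore a finite sum of exponentials.

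Now $\mathsf SF=0$ on $(-\pi/2,\pi/2)$. Replace $U(\omega),V(\omega)$ by $U(\pi/2-\omega),V(\pi/2-\omega)$, keeping the names. For an entire function $P$, we obtain
$$\int_0^\pi\big[\mathsf S\vartheta'(\omega-z)\,U(\omega)-\mathsf S\alpha'(\omega-z)\,V(\omega)\big]d\omega=P(z),\qquad 0<z<\pi .\tag{D.4}$$

**Step 3: Continue the equation.** On $(0,\pi)$, the substitution $t=\cos(\xi\psi)$ gives $\mathsf S\vartheta'=\mathsf K_g$ and $\mathsf S\alpha'=\mathsf K_a$, where
$$\mathsf K_h(\psi)=-\psi^d\int_0^1h'(\xi\psi)\Big[\frac{1-\xi^2}2\operatorname{sinc}\frac{(1+\xi)\psi}2\operatorname{sinc}\frac{(1-\xi)\psi}2\Big]^{\nu-1}d\xi\tag{D.5}$$
and $\operatorname{sinc}z=\sin z/z$. The bracket is even in $\psi$.

For an interval $I$, let $\Omega(I)$ be a sufficiently thin open rectangle around its closure, with the real points outside $I$ removed. The domain $\Omega((-\psi_*,\pi))$ is star-shaped about zero, and the sinc factors do not vanish there. Lemma C.1 gives $|g'(\psi)|+|a'(\psi)|\lesssim|\psi+\psi_*|^{-1/2}$. So $\mathsf K_g,\mathsf K_a$ are bounded and holomorphic on this domain, with one-sided limits on its left slit. Consequently
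$$H(z)=\int_0^\pi\big[\mathsf K_g(\omega-z)U(\omega)-\mathsf K_a(\omega-z)V(\omega)\big]d\omega-P(z)$$
is bounded and holomorphic on the connected domain $\Omega((0,\psi_*))$.

From now on, $*$ denotes convolution on the positive half-line. We have $\mathsf Sh(-x)=(-1)^{d+1}\mathsf Sh(x)$. Subtracting (D.4) therefore gives, for small $z>0$,
$$H(z)=(k_g*U-k_a*V)(z),\qquad k_h(x)=\mathsf K_h(-x)+(-1)^d\mathsf K_h(x).$$
By (D.5), $k_h$ depends only on the even part of $h'$. Part 1 of Lemma C.1 yields, as $x\downarrow0$,
$$k_g(x)\sim c_1x^d\quad(c_1\ne0),\qquad k_a(x)=O(x^{d+2}).\tag{D.6}$$
In particular, $|H(z)|\le Ce^{-c/z}$ for small $z>0$.

For large $R$, the function $H((z+R)^{-2})$ is bounded and holomorphic on the right half-plane, and it is $O(e^{-cz^2})$ on the positive axis. By the Phragmén–Lindelöf principle, a bounded holomorphic function on that half-plane cannot decay faster than every exponential along the axis unless it is zero. Hence $H\equiv0$, and
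$$k_g*U=k_a*V\quad\text{near }0 .\tag{D.7}$$

**Step 4: Use the branch point.** Let $j_h(x)$ be the jump of $\mathsf K_h$ across the slit at $-\psi_*-x$. The jump of $H$ at $\psi_*+x$ is zero, so bounded convergence gives
$$j_g*U=j_a*V\quad\text{near }0 .\tag{D.8}$$
By part 2 of Lemma C.1, the jump of $g'$ at $-\psi_*-y$ is $O(y^{-1/2})$. The jump of $a'$ is asymptotic to a nonzero multiple of $y^{1/2}$. In (D.5), these jumps are integrated over $0<y<x$ against a weight asymptotic to a nonzero multiple of $(x-y)^{\nu-1}$. Thus
$$j_g(x)=O(x^{d/2}),\qquad j_a(x)\sim c_2x^{d/2+1}\quad(c_2\ne0).\tag{D.9}$$

Eliminating $U$ between (D.7) and (D.8) gives
$$(k_g*j_a-k_a*j_g)*V=0\quad\text{near }0 .$$
By (D.6) and (D.9), $k_g*j_a$ is asymptotic to a nonzero multiple of $x^{3d/2+2}$, while $k_a*j_g=O(x^{3d/2+3})$. Titchmarsh's theorem gives $V=0$ near zero.

Finally, (D.3) expresses $V(\omega)$, as a function of $\sin\omega$, as a convolution with $x^{\nu-1}$. The other factor is the density of $c_d\sin^{-d}\beta\,d\mu_w$ in the variable $\cos\beta$. A second application of Titchmarsh's theorem shows that $\mu_w$ vanishes near $\pi/2$, which is the claim. □

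### D.2 From the integral equation to the dynamics

Define $Tf=\mathbb E[\Theta(\cdot,X)f(X)]$ and $\bar D=\mathbb ED(\cdot,X)$. The operator $T$ is positive semidefinite on $L^2(p)$, with norm at most $\mathbb E\Theta(X,X)$. Also $\bar D\in L^2(p)$.

**Lemma D.2 (No equilibrium of finite error).** *Under Assumption 1, no $f\in L^2(p)$ satisfies $Tf+\bar D=0$.*

*Proof.* By continuity, the equation would hold at every $x$. Since $\alpha\in C^1[-1,1]$, (5) and (A.1) turn it into (D.1) with
$$u=\big(\langle y\rangle^Qf+\nabla\langle y\rangle^Q\big)p,\qquad w=\nabla\big(\langle y\rangle^Qp\big).$$
Both fields have an exponential moment. By Proposition D.1, the spherical mean of $\langle y\rangle^Qp(y)$ is constant for large radii. This is impossible for a positive integrable function. □

*Proof of Theorem 1.* We show that a bounded subsequence of errors produces an equilibrium. Put $\mathcal E_k=\mathbb E\|f_k-s^*\|_p^2$, and suppose that $\mathcal R_n\le B$ for infinitely many $n$. Then every $\mathcal E_k$ is finite.

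**Step 1: Select good times.** For each large such $n$, the indices $k<n$ with $S_k\ge S_n/3$ have total step weight at least $S_n/2$. One of them has $\mathcal E_k\le2B$, and it also has $\mathcal R_k\le3B$. We obtain a sequence $k\to\infty$ along which both quantities are bounded.

**Step 2: Average the recursion.** Let $F_k=S_k^{-1}\sum_{j<k}\eta_j\mathbb Ef_j$. Since $X_j$ is independent of $f_j$ and $\mathbb Ev_0=0$, (6) gives
$$TF_k+\bar D=-\mathbb Ev_k/S_k .\tag{D.10}$$
Along the selected sequence, $F_k$ is bounded in $L^2(p)$ by Jensen's inequality. So is $\mathbb Ev_k$, because $|v_k|\le|\nabla\phi(0)|+\Lambda|f_k|$. A weak limit point $f$ of $F_k$ then satisfies $Tf+\bar D=0$, contrary to Lemma D.2. Hence $\mathcal R_n\to\infty$.

**Step 3: Return to finite widths.** Proposition 1 and Fatou's lemma give $\liminf_W\mathbb E\|f_{\theta_k}-s^*\|_p^2\ge\mathcal E_k$ for each $k$. Thus $\liminf_W\mathcal R_n^W\ge\mathcal R_n$. □

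*Proof of Corollary 1.* Here $f_k=v_k$, and (6) gives
$$\mathbb Ef_k=-\sum_{j<k}\eta_j\prod_{i<j}(I-\eta_iT)\,\bar D .$$
All factors are positive semidefinite functions of $T$, so $\|\mathbb Ef_k\|_p$ is nondecreasing. If it were bounded, (D.10) would again contradict Lemma D.2. Jensen's inequality and Step 3 above give the finite-width statement. □

## E PROOF OF THEOREM 2

*Proof.* For the smooth-gate rule, (6) is stochastic gradient descent in a reproducing kernel Hilbert space. We construct a comparator there and apply the usual distance recursion (Nemirovski et al., 2009). Write $\eta=n^{-\zeta}$, $r=(d+3)/2$, and $\varrho=C_0\log n$ with $C_0$ sufficiently large.

**Step 1: Identify the update.** The modified kernel has an expansion $\vartheta(t)=\sum_jc_jt^j$ with $c_j\ge0$. Because $\kappa_0$ is now evaluated only on $[-2^{-1/2},2^{-1/2}]$, we have $\sum_jjc_j=\vartheta'(1)<\infty$. The feature map $y\mapsto\langle y\rangle^Q(\sqrt{c_j}\,\hat y^{\otimes j})_j$ is therefore $C^1$, with norm and derivative norms $\lesssim\langle y\rangle^Q$.

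Let $\mathcal H$ be the associated space of vector fields. The increment
$$\Delta_k=\Theta(\cdot,X_k)f_k(X_k)+\nabla_y\Theta(\cdot,X_k)$$
belongs to $\mathcal H$ and represents the functional $h\mapsto f_k(X_k)\cdot h(X_k)+\operatorname{div}h(X_k)$. Write $\mathbb E_k$ for expectation given the past. By (A.1),
$$\mathbb E_k(\Delta_k,h)_{\mathcal H}=(f_k-s^*,h)_{L^2(p)} .\tag{E.1}$$

Under Assumption 3, $s^*$ is bounded and $|f_k(y)|\lesssim1+\langle y\rangle^Q\|v_k\|_{\mathcal H}$. Splitting at $|X_k|=\varrho$ gives
$$\mathbb E_k\|\Delta_k\|_{\mathcal H}^2\lesssim1+\varrho^{2Q}\|f_k-s^*\|_p^2+n^{-2}\|v_k\|_{\mathcal H}^2 .\tag{E.2}$$

**Step 2: Construct a comparator.** Since $L\ge2$, the Taylor coefficients of $\vartheta$ dominate those of $c(\kappa_1+\kappa_1^2)$ for some $c>0$. They therefore dominate those of a positive multiple of $(1+t)\kappa_1$.

On $\mathbb S^d$, the eigenvalues of $\kappa_1$ at even degrees $j$ are of order $(1+j)^{-d-3}$ (Bach, 2017, Appendix D). Its Hilbert space thus contains the even functions in $H^r(\mathbb S^d)$. Writing an odd function as $F=\sum_i\hat y_i(\hat y_iF)$ shows that the space of $t\kappa_1$ contains the odd ones. Hence
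$$\big\|\langle y\rangle^QF(\hat y)\big\|_{\mathcal H}\lesssim\|F\|_{H^r(\mathbb S^d)} .$$

Convolve $v^*$ with a smooth compactly supported kernel of order $m$ at bandwidth $b=\eta^{1/(2m)}$. Multiply by a smooth cutoff that equals one on $|y|\le\varrho$ and zero on $|y|\ge2\varrho$. Call the result $\bar v$.

Its error on the inner ball is $O(b^m)$, and its derivatives of order $j$ are $O(b^{-(j-m)_+})$. Transferring $\langle y\rangle^{-Q}\bar v$ to the sphere costs a fixed power of $\varrho$. Interpolation between the orders $\lfloor r\rfloor$ and $\lceil r\rceil$ gives
$$\|\bar v-v^*\|_p^2\lesssim\eta,\qquad \|\bar v\|_{\mathcal H}^2\lesssim\varrho^Cb^{-2(r-m)_+}=\varrho^Cn\eta^2 .\tag{E.3}$$
The last equality follows from the choice of $\zeta$.

**Step 3: Sum the recursion.** Strong convexity gives $(f_k-s^*)\cdot(v_k-v^*)\ge\lambda|f_k-s^*|^2$. Therefore
$$2(f_k-s^*,v_k-\bar v)_{L^2(p)}\ge\lambda\|f_k-s^*\|_p^2-\lambda^{-1}\|\bar v-v^*\|_p^2 .$$
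Let $d_k=\mathbb E\|v_k-\bar v\|_{\mathcal H}^2$. Expand the square and use (E.1)–(E.3). Since $\eta\varrho^{2Q}\to0$, for large $n$ we obtain
$$d_{k+1}\le(1+Cn^{-2})\,d_k-\frac{\lambda\eta}2\,\mathbb E\|f_k-s^*\|_p^2+C\eta^2 .$$
The network is centered, so $d_0=\|\bar v\|_{\mathcal H}^2$. Iterating over $k<n$ yields
$$\mathcal R_n\lesssim\frac{d_0+n\eta^2}{n\eta}\lesssim\eta\,\varrho^C .\qquad\square$$
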